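# Optimization from Human Feedback: The Exact Price of Ordinal Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work on Bayesian optimization from human feedback concludes that a pairwise comparison is worth as much as a noisy scalar evaluation. This rests on a kernel model for the utility and an exact Bradley–Terry–Luce (BTL) model for the respondent. We determine what remains when both are removed. Take any utility class closed under sign changes and shifts, and suppose that $d/\epsilon^2$ scalar evaluations find an $\epsilon$-optimal action within any given subset of actions. We prove that $\tilde O(d^{5/2}/\epsilon^2)$ comparisons then suffice, with no link function and with noise that may depend on the pair and on the past. The exponent $5/2$ is optimal, even for linear utilities under an $\ell_1$ constraint and a respondent who follows BTL exactly after a mild increasing rescaling of the utility. For classes of log-cardinality $H$, the worst-case complexity is $\tilde\Theta(\min\{d^{5/2},\,dH+d^{3/2}\}/\epsilon^2)$.

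## 1 Introduction

People find it easier to choose between two options than to score one. Many optimization systems therefore ask for comparisons, and a basic question is how many additional queries this costs.

In Bayesian Optimization from Human Feedback (BOHF), a learner repeatedly proposes two actions and sees a noisy indication of which has the larger utility. Kayal et al. (2025) give a regret bound of $\tilde O(\sqrt{\Gamma(T)T})$, where $\Gamma(T)$ is the maximum information gain of the kernel. This is also the rate for scalar feedback. Ben Yahmed et al. (2026) reach a similar conclusion for general utility classes.

Both results assume the BTL model, under which the log-odds of an answer equal the utility difference. A comparison is then a cardinal measurement. If utility is meaningful only up to an increasing transformation, that measurement is lost. We ask whether every class that can be optimized from scalars can still be optimized from comparisons, and at what cost.

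Let $d/\epsilon^2$ bound the number of scalar evaluations needed on any subset of actions. We prove two matching results.

- **A universal upper bound (Theorem 4.1).** $\tilde O(d^{5/2}/\epsilon^2)$ comparisons suffice. No kernel, convexity or entropy bound is needed. For a class of log-cardinality $H$, $\tilde O((dH+d^{3/2})/\epsilon^2)$ comparisons also suffice.
- **A lower bound (Theorem 4.4).** The minimum of these two bounds is optimal. The exponent $5/2$ is attained by a convex class on polynomially many actions.

Scalar and ordinal feedback are thus polynomially equivalent, but they are not equally informative.

Our algorithm, Multi-Round Learning from Ties (MR-LT), uses the following observation. If the scalar problem is easy, a utility that is flat on a sample of actions can have a peak at few other actions. Flatness can be verified from ties alone. The algorithm distinguishes about $\sqrt d$ utility levels, needs about $d$ tied actions per level, and spends about $d/\epsilon^2$ comparisons per tie. The lower bound shows that all three factors can be necessary at once.

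### 1.1 Related Work

The closest results are those of Kayal et al. (2025) and Ben Yahmed et al. (2026), shown in Table 1. The former improves on Pásztor et al. (2024).

**Table 1.** Regret from comparisons. Here $\kappa$ is the largest inverse slope of the sigmoid and $d_\sigma$ is an eluder dimension of pairs. The three complexity measures differ.

| | Utility | Respondent | Regret |
|---|---|---|---|
| Kayal et al. | kernel | BTL | $\tilde O(\sqrt{\Gamma(T)T})$, large $T$ |
| Ben Yahmed et al. | general | BTL | $\tilde O(\sqrt{d_\sigma HT}+\kappa d_\sigma^2H)$ |
| This paper | general | no link | $\tilde O(\sqrt{\min\{d^{5/2},dH+d^{3/2}\}\,T})$ |

#### 1.1.1 Conventional BO

Scalar guarantees are usually expressed through information gain (Li and Scarlett, 2022; Ma and Scarlett, 2026) or eluder dimension (Russo and Van Roy, 2013). Neither quantity increases when actions are removed, which motivates our benchmark over all subsets. Our analysis passes through versions of the star number (Hanneke and Yang, 2015) and the disagreement coefficient (Foster et al., 2021).

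#### 1.1.2 Dueling Bandits

Ailon et al. (2014) reduce dueling bandits to scalar bandits under a linear link. Without a known link, Jamieson et al. (2012) and Saha et al. (2022) treat convex objectives. Repeatedly labeling a sample and removing what can be inferred is the method of Kane et al. (2017) for active classification. Hopkins et al. (2020) extend it to noise bounded on both sides, using clusters of nearly tied points. Our first subroutine follows their scheme, with the inference rule derived from scalar sample complexity.

#### 1.1.3 Reinforcement Learning from Human Feedback

Wang et al. (2023) reduce preference-based learning to reward-based learning for a known link and a class of bounded eluder dimension. Zhang et al. (2026) study general reward classes under BTL and confine $\kappa$ to a lower-order term. These methods use the link to recover utility differences, which our model does not permit.

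## 2 Preliminaries and Problem Formulation

### 2.1 Framework

The action set $\mathcal X$ has $K\ge2$ elements. The unknown utility $f$ lies in a known class $\mathcal F$ and has a maximizer $x^\star$. At step $t$ the learner selects $(x_t,x_t')$ and observes $y_t\in\{0,1\}$, where $y_t=1$ means that $x_t$ wins. Write $\Delta_t=f(x_t)-f(x_t')$ and

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(f(x^\star)-\frac{f(x_t)+f(x_t')}2\Big).$$

Let $\operatorname{osc}_Sg=\max_Sg-\min_Sg$. We write $\|g\|_\pi$ for the $L^2$ norm under a distribution $\pi$, and $\|g\|_S$ when $\pi$ is uniform on $S$. The sigmoid is $\mu$.

### 2.2 Preliminaries and Assumptions

**Assumption 2.1.** The class $\mathcal F$ is closed under negation and under adding constants, and $\operatorname{osc}_{\mathcal X}g\le1$ for all $g\in\mathcal F$.

After scaling, this covers every norm ball with a free offset. Let $H\in[0,\infty]$ be the logarithm of the number of members of $\mathcal F$ modulo constants.

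**Assumption 2.2.** There are known $0<\alpha\le\beta$, with $\alpha\le1/2$, such that

$$\mathbb P(y_t=1\mid\text{past},x_t,x_t')=\tfrac12+c_t\Delta_t,\qquad c_t\in[\alpha,\beta].$$

The coefficient $c_t$ may depend arbitrarily on $f$, the pair and the past. We set $\rho=4\beta/\alpha$.

BTL with scores $Bf$, for $B\ge1$, satisfies this with $\alpha=1/5$ and $\beta=B/4$.

Let $n(\epsilon)$ be the least $n$ with the following property. For every nonempty $U\subseteq\mathcal X$, some algorithm makes $n$ evaluations in $U$, with standard Gaussian noise, and outputs $\hat x\in U$ such that

$$\mathbb P\big(f(\hat x)\ge\max\nolimits_Uf-\epsilon\big)\ge3/4\quad\text{for all }f\in\mathcal F.$$

Define $N(\epsilon)$ in the same way for comparisons, requiring success for every respondent in Assumption 2.2. The **scalar dimension** is

$$d(\epsilon)=\max\Big\{1,\ \sup_{h\ge\epsilon}h^2n(h)\Big\}.$$

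Throughout, $\tilde O$ hides factors polynomial in $1/\alpha$, $\beta$ and $\log(dK/(\epsilon\delta))$.

### 2.3 Detecting Ties

Fix a confidence parameter $\iota\ge1$. For $\tau\le1$, the procedure $\mathrm{Compare}(x,x',\tau)$ runs through $w=2^j\tau$ for $j=\lceil\log_2(1/\tau)\rceil,\dots,0$. At each $w$ it requests a batch of $\lceil8\iota/(\alpha w)^2\rceil$ comparisons. If the batch mean differs from $1/2$ by more than $\alpha w/2$, it stops and declares the majority winner. If it never stops early, it declares a tie.

Call a batch *accurate* if its mean is within $\alpha w/4$ of the average of its conditional means. By the Azuma–Hoeffding inequality, this fails with probability at most $2e^{-\iota}$. Let $\Delta=f(x)-f(x')$. An accurate batch that declares a winner has the correct sign and implies $\beta|\Delta|>\alpha w/4$. An accurate batch that does not implies $|\Delta|\le w$. Thus, when all batches are accurate:

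- **(C1)** a declared winner is better by more than $\tau/\rho$;
- **(C2)** a tie implies $|\Delta|\le\tau$;
- **(C3)** the call uses $O\big(\iota/(\alpha\max\{\tau,|\Delta|\})^2\big)$ comparisons.

## 3 Algorithm Description

MR-LT takes $\epsilon,\delta\in(0,1)$ and a number $d\ge d(\epsilon/(64\rho))$. It sets $\iota=C\log(dK\rho/(\epsilon\delta))$ for a large universal constant $C$.

Each round starts from an active set $\mathcal M$ on which $f$ varies by at most $R$, and uses

$$h=\frac R{32\rho},\qquad\sigma=\frac h{16\sqrt d},\qquad L=\lceil\log_2(2/\sigma)\rceil .$$

The *closure* of a set $S$ consists of the actions whose utility is pinned down by flatness on $S$:

$$\operatorname{cl}(S)=\{a\in\mathcal X:\ |g(a)|<h\text{ for every }g\in\mathcal F\text{ with }\max\nolimits_S|g|\le\sigma\}.$$

Define $\operatorname{cl}_2(S)$ in the same way with the condition $\|g\|_S\le\sigma$. A round partitions $\mathcal M$ into cells by repeatedly peeling closures from the unassigned set $U$. There are two ways to do this.

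**Peeling A.** Set $\tau=\sigma/(2\rho)$.

1. Draw $\lceil684\,dL\lceil R/\tau\rceil\rceil$ actions independently and uniformly from $U$.
2. Scan the draws. Compare each with all earlier leaders at tolerance $\tau$, and make it a leader if none of these calls is a tie.
3. For each leader $v$, compare every draw with $v$ at tolerance $\sigma$. Let $S_v$ be the draws that tie. Remove the cell $U\cap\operatorname{cl}(S_v)$ from $U$.

**Peeling B** (for $H<\infty$). Set $\tau=\sigma/(5L\rho^2\sqrt\iota)$ and $m=\lceil(H+1)/(\beta\tau)^2\rceil$.

1. Give weight one to each $g\in\mathcal F$ with $\min_Ug=0$ and $\max_Ug\le R$.
2. For $t=1,\dots,m$, partition $U$ into at most $\lceil R/\tau\rceil$ parts on which the weighted mean of these functions varies by at most $\tau$. Draw $x_t$ uniformly from $U$ and $x_t'$ uniformly from the part containing $x_t$. Observe $y_t$, and multiply the weight of each $g$ by $1+\alpha(2y_t-1)(g(x_t)-g(x_t'))$.
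3. Select one of the $m$ partitions uniformly. For each part $P$ and each $w=2^j\sigma\le1$ with $j\ge0$, compare $\lceil4L\iota w^2/\sigma^2\rceil$ independent uniform pairs from $P$ at tolerance $w$. If all calls for $P$ are ties, accept $P$ and remove the cell $P\cap\operatorname{cl}_2(P)$ from $U$.

Step 2 uses the Prod update of Cesa-Bianchi et al. (2007). Step 3 is Levin's multiscale testing strategy (see Goldreich, 2014).

**Algorithm 1: MR-LT**

1. Set $\mathcal M=\mathcal X$ and $R=1$. Use Peeling B if $H\le d^{3/2}$, and Peeling A otherwise.
2. While $R>\epsilon$:
   - Set $U=\mathcal M$ and peel until $U$ is empty. Declare failure if $\lceil2\iota\rceil$ peelings do not suffice.
   - Pick one representative from each nonempty cell. Scan them at tolerance $R/8$, replacing the current champion whenever it loses.
   - Delete each cell whose representative loses to the final champion at tolerance $R/8$.
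   - Halve $R$.
3. Return any $\hat x\in\mathcal M$, and play $(\hat x,\hat x)$ thereafter.

Computing a closure requires optimization over $\mathcal F$. Our guarantees concern the number of queries.

## 4 Analysis of MR-LT

Write $\Psi(d,H)=\min\{d^{5/2},\ dH+d^{3/2}\}$.

**Theorem 4.1 (Upper bound).** Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-\delta$. MR-LT returns an $\epsilon$-optimal action after $\tilde O(\Psi(d,H)/\epsilon^2)$ comparisons, and for all $T$,

$$\mathrm{Reg}(T)\le\tilde O\big(\Psi(d,H)/\epsilon\big)+\epsilon T.$$

**Remark 4.2.** If the scalar dimension is at most $d$ at all scales, tuning $\epsilon$ gives the bound in Table 1. If $n(h)=O(h^{-2-p})$, it gives regret $\tilde O(T^{(2+5p)/(4+5p)})$. So square-root rates are preserved, and polynomial sample complexity remains polynomial.

### 4.1 Sample Complexity and Lower Bounds

In this subsection $(\alpha,\beta)=(1/9,1/2)$.

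**Corollary 4.3.** Every class satisfying Assumption 2.1 has

$$\tfrac12\,n(\epsilon)\ \le\ N(\epsilon)\ \le\ \tilde O\big(d(\epsilon/(64\rho))^{5/2}/\epsilon^2\big).$$

For the upper bound, apply Theorem 4.1 to each subset. For the lower bound, comparing two noisy evaluations simulates a respondent with $c_t\in[1/4,1/3]$.

Call a respondent **rescaled BTL** if

$$\mathbb P(x\text{ beats }x')=\mu\big(\psi(f(x))-\psi(f(x'))\big)$$

for an unknown increasing $\psi$ with slopes in $[1/2,2]$. Such a respondent is stationary. The ones constructed below have score differences at most one, so they satisfy Assumption 2.2.

**Theorem 4.4 (Lower bound).** For every $\eta_0\in(0,1)$ there is a constant $C$ such that the following holds. Let $0<\epsilon\le1/5$, let $k\ge C$ be an integer, and let $C\log(k/\epsilon)\le D\le k^2$. There is a finite set $\mathcal F_0$ of functions on $100k^5$ actions, with $\log|\mathcal F_0|\le2kD$, such that:

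1. The class $\mathcal F=\{c+\sum_{g\in\mathcal F_0}\theta_gg:\ c\in\mathbb R,\ \|\theta\|_1\le1\}$ satisfies Assumption 2.1 and has $d(\eta_0\epsilon)\le k^2\log^Ck$.
2. An algorithm that finds an $\epsilon$-optimal action with probability $3/4$, for every $f\in\mathcal F_0$ and every rescaled BTL respondent satisfying Assumption 2.2, needs at least $k^3D/(400\epsilon^2)$ comparisons.

For every $k\ge C$ there is also a set of $k^3$ functions on $k^3$ actions that satisfies (1), and satisfies (2) with the bound $k^3/(40000\epsilon^2)$.

Taking $D=k^2$ gives the exponent $5/2$.

**Corollary 4.5.** Let $d$ be sufficiently large, $H\ge2\log d$ and $\epsilon\le1/5$. Consider the classes satisfying Assumption 2.1 with at most $d^3$ actions, log-cardinality at most $H$, and $d(\epsilon/(64\rho))\le d$. The largest value of $N(\epsilon)$ among them is $\tilde\Theta(\Psi(d,H)/\epsilon^2)$.

**Remark 4.6.** On the class of Theorem 4.4, $\tilde O(k^2/\epsilon^2)$ comparisons suffice if $\psi$ is known to be the identity (Appendix C.5). The whole gap is caused by the unknown rescaling.

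**Remark 4.7.** Two features of the formulation are needed for any polynomial relation.

*The scalar bound must hold on subsets.* Take $2^q$ actions on which $f_a(x)=\mathbf 1\{x=a\}$. Add actions $z_0,\dots,z_q$ with $f_a(z_0)=0$ and $f_a(z_j)=(4j+\mathrm{bit}_j(a))/(10q)$. Scalar evaluations read off $a$ with $\mathrm{poly}(q)$ queries. A BTL respondent who ignores the bits reveals nothing until $a$ is queried.

*The coefficient $c_t$ must be bounded above.* On $\{1,\dots,K\}$, let $f_a(x)=\frac12\mathbf 1\{x=a\}+\frac18\mathbf 1\{x>a\}+\frac x{8K}$. Binary search for the step solves the scalar problem to constant accuracy on any subset with $\mathrm{polylog}(K)$ queries. A noiseless respondent reveals nothing until $a$ is queried.

### 4.2 Flatness Bounds and Proofs

The next result is the only place where scalar complexity enters the upper bound. It plays the role that confidence intervals play in the kernel setting.

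**Theorem 4.8 (Flatness bound).** Let $h>0$ and $d\ge d(h/2)$. For a distribution $\pi$ on $\mathcal X$ and $\sigma>0$, let $A$ be the set of actions $a$ for which some $g\in\mathcal F$ has $\|g\|_\pi\le\sigma$ and $|g(a)|\ge h$. Then

$$\pi(A)\le64\,d\,\sigma^2/h^2 .$$

Appendix A deduces that each peeling removes half of $U$ in expectation, and proves Theorem 4.1. Appendix B proves Theorem 4.8.

Appendix C proves the lower bound. One optimal action is hidden among $k$ groups of nearly tied actions. Its name is encoded in the spacings between utility values, which the rescaling erases. The remaining order identifies it only through a random codeword in its own group. Decoding a codeword takes about $Dk^2/\epsilon^2$ comparisons, and the learner does not know which group to decode.

## 5 Conclusion

For general utility classes, the worst-case price of ordinal feedback is the change from $d$ to $d^{5/2}$. Equality of scalar and preference complexities therefore depends on additional structure in the class or the respondent.

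The exponent is a worst case, and we do not claim that it is attained by kernel balls. We have not optimized the logarithms or the dependence on $\alpha$ and $\beta$. We also leave open the exact exponent when the answer probability is a fixed unknown function of $f(x)-f(x')$.

## A Proof of the Regret Bound and Sample Complexity

We analyze a modified process. From the first inaccurate batch on, every call to Compare is replaced by one satisfying (C1)–(C3). No conditioning is involved, so fresh random draws remain independent of the past.

The number of batches is polynomial in $d,\rho,\iota$ and $\log(1/\epsilon)$. For large $C$, the modified and real processes therefore agree with probability at least $1-\delta/2$.

Fix a round that starts with $x^\star\in\mathcal M$ and $\operatorname{osc}_{\mathcal M}f\le R$. Since $h/2\ge\epsilon/(64\rho)$, Theorem 4.8 applies at every height $h'\ge h$.

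### A.1 Peeling A

**Lemma A.1.** In any list of actions, at most $342\,dL$ entries lie outside the closure of the other entries.

*Proof.* Assume the list has at least two entries. An exceptional entry $x$ has a witness $g\in\mathcal F$ with $|g|\le\sigma$ on the other entries and $h\le|g(x)|<2$. Sort these entries into at most $L$ groups according to $|g(x)|\in[h',2h')$, where $h'=2^jh$.

Let $\pi$ be uniform on a group of size $q$. Its witnesses satisfy $\|g\|_\pi^2\le\sigma^2+4h'^2/q$. Theorem 4.8 gives $1\le1/4+256d/q$, so $q\le342d$. ∎

**Cells.** By (C2), $|f-f(v)|\le\sigma$ on $S_v$. Since $f-f(v)\in\mathcal F$, the oscillation of $f$ on $\operatorname{cl}(S_v)$ is at most $2h$.

**Progress.** For the analysis, split $U$ into at most $\lceil R/\tau\rceil$ bins on which $f$ varies by at most $\tau$. Each draw is within $\tau$ of a leader in utility. Hence all draws in a given bin are within $2\tau=\sigma/\rho$ of one leader $v$, and by (C1) they all belong to $S_v$.

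Closure is monotone, so an action is removed whenever it lies in the closure of the draws from its own bin. Add one further uniform draw. By Lemma A.1, at most $342\,dL\lceil R/\tau\rceil$ draws lie outside the closure of the other draws in their bin. By exchangeability, the extra draw does so with probability at most $1/2$. Thus at least half of $U$ is removed in expectation.

**Cost.** By (C1), the utilities of the leaders are $\tau/\rho$-separated. There are therefore $\tilde O(\sqrt d)$ leaders. By (C3), each draw costs at most

$$O\Big(\sum_{j\ge1}\frac{\rho\,\iota}{(\alpha j\tau)^2}\Big)=\tilde O(d/R^2)$$

comparisons. There are $\tilde O(d^{3/2})$ draws, for a total of $\tilde O(d^{5/2}/R^2)$.

### A.2 Peeling B

**Learning the partition.** A shift of $f$ is among the weighted functions. Given the past and the current pair, $2y_t-1$ has mean $2c_t\Delta_t$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the log-weight of $f$ gains at least $\alpha^2\Delta_t^2$ in conditional expectation.

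The weighted mean differs by at most $\tau$ on the pair. So the logarithm of the total weight gains at most

$$2\alpha\beta\tau|\Delta_t|\le\tfrac12\alpha^2\Delta_t^2+2\beta^2\tau^2$$

in conditional expectation. The total weight starts at no more than $e^H$ and always dominates the weight of $f$. Therefore

$$\frac1m\sum_{t=1}^m\mathbb E\Delta_t^2\le\frac2{\alpha^2}\Big(\frac Hm+2\beta^2\tau^2\Big)\le\rho^2\tau^2.\tag{1}$$

For a part $P$, let $V_P=2\operatorname{Var}_Pf$, the mean of $\Delta^2$ over uniform pairs from $P$. The left side of (1) equals $\mathbb E\sum_P\frac{|P|}{|U|}V_P$ for the selected partition.

**Cells.** Suppose $\operatorname{Var}_Pf>\sigma^2$. There are at most $L$ values of $w$, and

$$\Delta^2\le\sigma^2+\sum_w4w^2\,\mathbf 1\{|\Delta|>w\}.$$

Hence some $w$ has $\mathbb P(|\Delta|>w)\ge\sigma^2/(4Lw^2)$. By (C2), $P$ is accepted with probability at most $e^{-\iota}$.

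If instead $\operatorname{Var}_Pf\le\sigma^2$, subtract from $f$ its mean on $P$. The definition of closure shows that the oscillation of $f$ on $\operatorname{cl}_2(P)$ is at most $2h$.

**Progress.** By (C1) and Markov's inequality, a call at tolerance $w$ declares a winner with probability at most $\rho^2V_P/w^2$. So $P$ is rejected with probability at most $5L^2\iota\rho^2V_P/\sigma^2$. By (1), rejected parts contain an expected fraction at most $1/5$ of $U$.

In an accepted part, Theorem 4.8 leaves a fraction at most $64d\sigma^2/h^2=1/4$ outside the closure. Thus at least half of $U$ is removed in expectation.

**Cost.** Step 2 uses $\tilde O((H+1)d/R^2)$ comparisons. Each of the $\tilde O(\sqrt d)$ parts costs $\tilde O(\sigma^{-2})=\tilde O(d/R^2)$ to test. The total is $\tilde O((dH+d^{3/2})/R^2)$.

### A.3 Proof of Theorem 4.1

After $\lceil2\iota\rceil$ peelings, $U$ is nonempty with probability at most $K2^{-2\iota}$. Summed over rounds, this probability and the probabilities of wrongly accepting a part are at most $\delta/2$. Suppose that none of these events occurs.

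Every cell then has oscillation at most $2h$. The champion's utility never decreases, so the final champion $b$ is within $R/8$ of the best representative. Hence $f(b)\ge f(x^\star)-2h-R/8$.

By (C1), a deleted action has utility less than $f(b)-R/(8\rho)+2h<f(b)$. So $x^\star$ survives. Every survivor has utility at least

$$f(b)-R/8-2h\ \ge\ f(x^\star)-R/4-4h\ \ge\ f(x^\star)-R/2.$$

This proves the invariant for the next round, and shows that the output is $\epsilon$-optimal.

A round has $\tilde O(\sqrt d)$ cells, so it uses $\tilde O(\Psi/R^2)$ comparisons in total. Each has regret at most $R$. Summing over the dyadic values $R>\epsilon$ proves both bounds. ∎

## B Proof of Theorem 4.8

Assume $p=\pi(A)>0$. By symmetry of $\mathcal F$, choose witnesses $g_a$ with $g_a(a)\ge h$. Write $\pi_A$ for $\pi$ conditioned on $A$. For independent $a,x\sim\pi_A$, we have $\mathbb E\,g_a(x)^2\le\sigma^2/p$. Therefore

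$$U=\{x\in A:\ \mathbb E_{a\sim\pi_A}g_a(x)^2\le2\sigma^2/p\}$$

has $\pi_A(U)\ge1/2$. Now draw $a$ from $\pi$ conditioned on $U$. Every $x\in U$ satisfies $\mathbb E\,g_a(x)^2\le v:=4\sigma^2/p$.

Run the scalar algorithm for $U$ at accuracy $h/2$, using $n\le4d/h^2$ evaluations. When the utility is $g_a$, the event $g_a(\hat x)\ge h/2$ has probability at least $3/4$. When the observations are pure noise, $\hat x$ is independent of $a$, and this event has probability at most $4v/h^2$.

The KL divergence from the pure-noise joint law to the first joint law is at most $nv/2$. With $w=dv/h^2$, Pinsker's inequality gives $3/4\le4w+\sqrt w$. Hence $w>1/16$, which is the claim. ∎

## C Proof of Theorem 4.4

Set $\eta=\eta_0/36$, $r=2\lceil\log^6k\rceil$ and $u=k^2r^8$. All estimates below hold once $k$ exceeds a constant depending on $\eta_0$.

### C.1 Construction

Split $\mathcal X$ into $k$ *shelves* $\mathcal X_1,\dots,\mathcal X_k$, each of size $100k^4$. Let $\mathcal J=\{j\in\mathbb Z:r/2<|j|\le r\}$, which has $r$ elements. Draw the following independently and uniformly:

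- for each action $a$, a shelf code $s_a\in\{\pm1\}^k$ and a slot code $t_a\in\{\pm1\}^{\mathcal J}$;
- for each action $x$, signs $b_x\in\{\pm1\}^{\mathcal J}$;
- for each shelf $i$ and each label in $\mathcal X_i\cup\{0\}$, a codebook of $\lceil e^D\rceil$ words $\xi:\mathcal X_i\to\mathcal J$.

Put $t_0=0$. For a word $\xi$ with label $a$, define

$$\mathrm{pos}_\xi(x)=8j+b_x(j)\big(2+t_a(j)\big),\qquad j=\xi(x).$$

Then $|\mathrm{pos}_\xi|\le9r$.

A generator is specified by a *peak* $a\in\mathcal X$ and one word $\xi_i$ per shelf. The word has label $a$ on the shelf containing $a$, and label $0$ elsewhere. For $x\in\mathcal X_i$,

$$g(x)=3\cdot\mathbf 1\{x=a\}+\frac1k\Big(i+\frac{s_a(i)}8+\frac{\mathrm{pos}_{\xi_i}(x)}{r^2}\Big).\tag{2}$$

Let $\mathcal F_0$ consist of the functions $\epsilon g$. They have oscillation at most $5\epsilon\le1$, and the peak is the only $\epsilon$-optimal action. Also $\log|\mathcal F_0|\le\log K+k(D+1)\le2kD$.

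The respondent follows BTL with scores $\epsilon\tilde g$, where $\tilde g$ is obtained from (2) by replacing $s_a$ and $t_a$ with zero.

To check that this is a rescaling, order the possible slots $(i,j,b_x(j))$ lexicographically and put the peak last. Both $g$ and $\tilde g$ increase along this order. Within a shelf, consecutive values of pos differ by at least 4 for $\tilde g$, and the code changes each difference by at most 2. Between shelves and at the peak, the gaps of $\tilde g$ are at least $(1-18/r)/k$, and they change by at most $(1/4+2/r^2)/k$. Every gap of $g$ is thus between $1/2$ and $3/2$ times the corresponding gap of $\tilde g$. Linear interpolation gives the required $\psi$.

### C.2 Two Auxiliary Lemmas

We use the following consequence of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $X$ has independent centered entries bounded by 9 and $\|A\|_F\le1$, then

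$$\mathbb E\exp\big(c\,|X^\top AX-\mathbb EX^\top AX|\big)\le2$$

for a universal $c>0$.

**Lemma C.1.** Consider a random matrix with at most $K$ independent rows and with columns indexed by $\mathcal V$. Each row consists of independent uniform signs, possibly followed by entries that, given those signs, are independent, centered and bounded by 9. Let $m\ge p\log|\mathcal V|+2p^2$.

With probability at least $1-K^{-2}$, for every set $S$ of $m$ rows, every family of at most $p$ columns satisfies

$$\sum_{v\ne v'}\langle v,v'\rangle_S^2\le F:=C_0\log^2K,\tag{3}$$

where $C_0$ is universal and the inner product is that of $\|\cdot\|_S$.

*Proof.* Let $A$ be symmetric, with zero diagonal and $\|A\|_F\le1$. Split a row as $W=(b,z)$, where $b$ holds the signs.

The $bb$ block of $W^\top AW$ has a bounded exponential moment by Hanson–Wright. So does the $zz$ block, conditionally on $b$. For the cross term, Hoeffding's lemma gives

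$$\mathbb E\big[e^{\lambda z^\top A_{zb}b}\mid b\big]\le e^{81\lambda^2\|A_{zb}b\|^2/2}.$$

The quadratic form $\|A_{zb}b\|^2$ has mean at most one, and Hanson–Wright applies to it. By Hölder's inequality, $\mathbb Ee^{c'W^\top AW}\le2$ for a universal $c'>0$.

For fixed $S$, the average of $W^\top AW$ over $S$ therefore exceeds $t$ with probability at most $(2e^{-c't})^m$. The square root of the left side of (3) is at most twice the largest such average over a $1/2$-net of matrices $A$. The number of choices of rows, columns and net points is at most $K^m|\mathcal V|^p5^{p^2}\le(eK)^m$. Take $t$ to be a large multiple of $\log K$. ∎

**Lemma C.2.** Let $\mathcal V$ be a finite family of Euclidean vectors with norms in $[1,9]$, and let $W$ be a subspace of dimension at most two. Suppose $\theta^1,\dots,\theta^q\in\mathbb R^{\mathcal V}$ satisfy

$$\|\theta^j\|_1\le M,\qquad\operatorname{dist}\Big(\sum_v\theta_v^jv,\ W\Big)\le\zeta\le M.$$

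If (3) holds for all subfamilies of size at most $100qM^2/\zeta^2$, then all $\theta^j$ lie within Euclidean distance $4\zeta$ of one subspace of dimension at most $4F+2$.

*Proof.* We use Maurey's sampling argument. Sample $\lceil82M^2/\zeta^2\rceil$ indices in proportion to $|\theta_v^j|$, and form the unbiased empirical estimate $\tilde\theta^j$. Then

$$\mathbb E\Big[\|\tilde\theta^j-\theta^j\|_2^2+\Big\|\sum_v(\tilde\theta_v^j-\theta_v^j)v\Big\|^2\Big]\le\zeta^2 .$$

Fix realizations meeting this bound, and consider the union of their supports. Its Gram matrix has diagonal at least one. By (3), it has at most $4F$ eigenvalues below $1/2$.

Projecting the vectors orthogonally to $W$ changes this matrix by rank at most two. The resulting matrix $G$ has at most $4F+2$ eigenvalues below $1/2$, and $(\tilde\theta^j)^\top G\tilde\theta^j\le4\zeta^2$. So $\tilde\theta^j$ is within $\sqrt8\,\zeta$ of the span of the corresponding eigenvectors. ∎

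Set $q=\lfloor4(4F+2)/\eta^2\rfloor+1=O(\log^2k)$. We will use the following fact.

> **(∗)** Suppose that $q$ distinct coordinates $a$ have vectors $\lambda^a$ with $\|\lambda^a\|_2\le1$ and $|\lambda_a^a|\ge\eta$. These vectors cannot all lie within $\eta/2$ of a subspace of dimension at most $4F+2$.

Indeed, the projection $\Pi$ onto such a subspace would satisfy $\|\Pi e_a\|\ge|\langle\Pi\lambda^a,e_a\rangle|\ge\eta/2$. Summing squares gives $q\eta^2/4\le4F+2$, a contradiction.

### C.3 The Scalar Problem Is Easy on Every Subset

We omit the factor $\epsilon$ until the last step. For a word $\xi$ with label $a$, define $z_\xi$ by

$$\mathrm{pos}_\xi(x)=\frac1r\sum_{j\in\mathcal J}\big(2+t_a(j)\big)b_x(j)+r\,z_\xi(x).\tag{4}$$

The first term is the mean over $\xi(x)$. Given the slot codes and $b_x$, the variables $z_\xi(x)$ are independent across words and centered, with $1\le|z_\xi(x)|\le9$.

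With probability tending to one, the construction has three properties.

- **(P1)** On every set of $r$ shelves, the columns $s_a$ satisfy (3) for $p=\lceil6400q/\eta^2\rceil$.
- **(P2)** On every set of $u$ actions in one shelf, the columns $x\mapsto b_x(j)$ and $z_\xi$ satisfy (3) for $p=400qr^4$.
- **(P3)** Any two of the slot codes $t_a$, $a\in\mathcal X$, and the all-ones vector have inner product at most $\chi r$ in absolute value, where $\chi=\sqrt{8\log K/r}$.

Properties (P1) and (P2) follow from Lemma C.1. For (P1), the required number of rows is $O(\log^4k)\le r$. For (P2), $\log|\mathcal V|\le2k^2$, so it is at most $u$. Property (P3) follows from Hoeffding's inequality.

For $f=c+\sum_g\theta_gg$, let $\lambda_a$ be the sum of $\theta_g$ over generators with peak $a$, and let $\bar\lambda=\sum_a\lambda_a$. Then $\|\lambda\|_1\le1$. Writing $\mathrm{pos}_g$ for the position function used by $g$, we have on $\mathcal X_i$

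$$f(x)=c+3\lambda_x+\frac1k\Big(\bar\lambda i+\frac18\sum_a\lambda_as_a(i)+\frac1{r^2}\sum_g\theta_g\mathrm{pos}_g(x)\Big).\tag{5}$$

Put $\omega=1/(kr^4)$. Call $a$ *hidden from* $S$ if some such representation has $\|f\|_S\le\omega$ and $|\lambda_a|\ge\eta$.

**Claim 1.** If $S$ consists of $k$ actions from each of $r$ shelves, fewer than $q$ actions are hidden from $S$.

*Proof.* Suppose $q$ actions are hidden. For each witness, average (5) over the chosen actions in each shelf and multiply by $8k$. In the normalized $L^2$ norm on these shelves, $\sum_a\lambda_as_a$ lies within

$$8k\omega+24/\sqrt r+72/r\le\eta/8$$

of the affine functions of $i$. Apply Lemma C.2 with (P1), $M=1$ and $\zeta=\eta/8$. The conclusion contradicts (∗). ∎

**Claim 2.** If $S\subseteq\mathcal X_i$ has size $u$, fewer than $q$ actions of $\mathcal X_i$ are hidden from $S$.

*Proof.* Suppose a set $Q\subseteq\mathcal X_i$ of $q$ actions is hidden. By (5), for each witness the function $\sum_g\theta_g\mathrm{pos}_g$ is within

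$$kr^2\big(\omega+3/\sqrt u\big)\le1/r$$

of a constant in $\|\cdot\|_S$. Expand this function using (4). Its coefficient vector has $\ell_1$ norm at most $r+3\le2r$, and its coefficients on the sign columns are

$$A=\frac1r\Big(2\bar\lambda\mathbf 1+\sum_{a\in\mathcal X_i}\lambda_at_a\Big).$$

Apply Lemma C.2 with (P2), $M=2r$ and $\zeta=1/r$. The $q$ vectors $A$ lie within $4/r$ of a subspace of dimension at most $4F+2$.

The linear map $A\mapsto(\langle A,t_a\rangle)_{a\in Q}$ has norm at most $\sqrt{qr}$. By (P3), it sends $A$ to within $3\chi\sqrt q$ of $\lambda|_Q$. The vectors $\lambda|_Q$ therefore lie within

$$4\sqrt{q/r}+3\chi\sqrt q\le\eta/2$$

of a subspace of dimension at most $4F+2$. This contradicts (∗). ∎

**A design for each subset.** Given $U$, we choose probe sets and a set $Z\subseteq U$ of actions to measure directly.

- If at least $r$ shelves each contain $k$ or more actions of $U$, take one probe set in $U$ as in Claim 1. Let $Z$ be the actions of $U$ hidden from it.
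- Otherwise, take a probe set as in Claim 2 in each shelf containing at least $u$ actions of $U$. Let $Z$ contain the actions of $U$ in those shelves that are hidden from their own shelf's probe set. Add all actions of $U$ in the other shelves.

There are at most $r$ probe sets, and $|Z|\le k^2+ru+rq$. If $U\setminus Z$ is nonempty, enlarge $Z$ to $Z'$ by adding a member of $U\setminus Z$ on its highest shelf and one on its lowest shelf. Otherwise put $Z'=Z$.

Suppose $\|f\|_S\le\omega$ on every probe set and $|f|\le\eta$ on $Z'$. Then $|\lambda_x|<\eta$ on $U\setminus Z$. By (5), $f$ is within $4\eta$ of $c+\bar\lambda i/k$ there. This affine function is at most $5\eta$ in absolute value at the two extreme shelves, and hence between them. So $|f|\le9\eta$ on all of $U$.

**Estimation.** Restore the factor $\epsilon$, and put $\ell^2=2\log(8K)$ and $\epsilon'=9\eta\epsilon$. Evaluate each member of a probe set $S$ exactly $\lceil\ell^2/(\epsilon^2\omega^2|S|)\rceil$ times. Evaluate each member of $Z'$ a further $\lceil\ell^2/(\epsilon\eta)^2\rceil$ times. The total is at most $k^2r^{O(1)}/\epsilon^2$.

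Let $w_x$ be the number of evaluations at $x$, and let $\|f\|_w^2=\sum_xw_xf(x)^2$. We have shown that $\|f\|_w\le\ell$ implies $|f|\le\epsilon'$ on $U$. The class is closed under shrinking toward zero, so

$$f(a)-(\epsilon'/\ell)\,\|f\|_w\le\epsilon'\qquad\text{for all }f\in\mathcal F,\ a\in U.$$

We now use the duality argument of Donoho (1994). The class is convex and symmetric. The minimax theorem, with the compact ball $\|v\|_2\le\epsilon'/\ell$, gives for each $a$ a vector $v$ in that ball such that

$$\Big|f(a)-\sum_xv_x\sqrt{w_x}\,f(x)\Big|\le\epsilon'\quad\text{for all }f\in\mathcal F.\tag{6}$$

Substituting sample means gives an estimator with bias at most $\epsilon'$ and standard deviation at most $\epsilon'/\ell$. With probability at least $3/4$, all estimates on $U$ are within $2\epsilon'$ of the truth. Their maximizer is then optimal up to $4\epsilon'=\eta_0\epsilon$.

Finally, $n(h)=0$ for $h\ge5\epsilon$. Hence $d(\eta_0\epsilon)\le\max\{1,25\epsilon^2n(\eta_0\epsilon)\}\le k^2\log^Ck$. This proves part (1).

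### C.4 The Comparison Problem Is Hard

Let $T=\lfloor k^3D/(400\epsilon^2)\rfloor$, $n_1=100T/k$ and $n_2=100T/K$. The learner knows the entire construction. We first show that the codebooks look alike to every learner with few queries. This is a high-probability soft-covering argument in the style of Cuff (2016).

**A further property.** Fix a shelf $i$ and the signs $b_x$, and consider the scores $\epsilon\tilde g$ without the peak term. Call the shelf *blank* if its pos term is replaced by zero.

Consider a transcript with at most $n_1$ comparisons involving shelf $i$, with the words on other shelves fixed. Let $L_\xi$ be its likelihood ratio when shelf $i$ carries $\xi$, relative to a blank shelf. This ratio does not depend on the label of $\xi$.

The function $\xi\mapsto L_\xi$ is determined by the pairs in those comparisons, their outcomes, and the word entry of any partner outside the shelf. There are at most $(2rK^2+1)^{n_1}$ such functions.

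Put $M=e^{D/3}$. For one function and one codebook, Hoeffding's inequality shows that the codebook average of $\min\{L_\xi,M\}$ is within $0.01$ of its mean over a uniform word, except with probability

$$2\exp(-2\cdot10^{-4}e^{D/3}).$$

Since $D\ge C\log(k/\epsilon)$, a union bound covers all shelves, codebooks and functions with probability tending to one. Fix a construction satisfying this property together with (P1)–(P3).

**Three experiments.** Fix an algorithm making at most $T$ comparisons.

- Under $P_0$, each shelf has an independent uniform word from its label-$0$ codebook, and there is no peak.
- Under $Q_a$, the shelf containing $a$ instead uses a uniform word from the label-$a$ codebook. There is still no peak.
- Under $P_a$, the peak at $a$ is added. This is a mixture of valid instances.

Stop the algorithm just before it exceeds $n_1$ comparisons involving the shelf of $a$, or $n_2$ comparisons involving $a$. For uniform $a$, Markov's inequality bounds the probability of each event under $P_0$ by $0.02$. The output equals $a$ with probability $1/K$. So for some $a$, with $P_0$-probability at least $0.95$, the algorithm finishes without being stopped and outputs an action other than $a$. Fix this $a$. From now on, the three laws refer to the stopped algorithm.

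**From $P_0$ to $Q_a$.** Condition on the learner's randomness and the other shelves' words. A word changes the log-odds of a comparison by at most $\epsilon/k$ relative to a blank sh. All log-odds are at most one in absolute value. Each comparison involving the shelf therefore has conditional $\chi^2$-divergence at most $\epsilon^2/k^2$, and the others have divergence zero. Multiplying along the transcript gives, for every word,

$$\mathbb E_{\rm blank}L_\xi^2\le\exp(n_1\epsilon^2/k^2)\le e^{D/4}.$$

Hence $\mathbb E_{\rm blank}(L_\xi-M)_+\le e^{-D/12}$. The two truncated codebook averages differ by at most $0.02$ on every transcript. It follows that

$$\mathrm{TV}(P_0,Q_a)\le\tfrac12\big(0.02+2e^{-D/12}\big)\le0.02.$$

**From $Q_a$ to $P_a$.** Condition on all words. The peak changes the log-odds by at most $3\epsilon$ on at most $n_2$ comparisons. A change of $z$ in log-odds has KL divergence at most $z^2/8$. Since $n_2\epsilon^2\le1/400$, Pinsker's inequality gives

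$$\mathrm{TV}(Q_a,P_a)\le\sqrt{9n_2\epsilon^2/16}\le0.04.$$

Under $P_a$, the algorithm thus misses the peak with probability at least $0.89$. This proves part (2).

**The smaller family.** Use $k^2$ actions per shelf and omit the pos term. There are then $K=k^3$ generators. Every shelf has fewer than $u$ actions, so Section C.3 applies without Claim 2. Now $P_0=Q_a$, and $T\le k^3/(40000\epsilon^2)$ gives $n_2\epsilon^2\le1/400$. The same conclusion follows. ∎

### C.5 Proofs of Corollary 4.5 and Remark 4.6

**Corollary 4.5.** The upper bound is Theorem 4.1. For the lower bound, take

$$\eta_0=\frac1{64\rho},\qquad k=\Big\lfloor\frac{\sqrt d}{\log^Cd}\Big\rfloor,\qquad D=\min\Big\{k^2,\frac H{3k}\Big\}.$$

If $D\ge C\log(k/\epsilon)$, use the subclass $\pm\mathcal F_0+\mathbb R$ of the class in Theorem 4.4. Its log-cardinality is at most $H$, and its scalar dimension is at most $d$. It needs $\tilde\Omega(\min\{d^{5/2},dH\}/\epsilon^2)$ comparisons. The smaller family always supplies the bound $\tilde\Omega(d^{3/2}/\epsilon^2)$.

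If $D<C\log(k/\epsilon)$, then $\Psi(d,H)=\tilde O(d^{3/2})$, so the smaller family alone suffices. ∎

**Remark 4.6.** Suppose $\psi$ is the identity, fix an action $x_0$, and let $p=\mu(f(x)-f(x_0))$. We use inverse binomial sampling (DeGroot, 1959). If $G$ counts losses before the first win, then

$$\mathbb E\sum_{j=1}^G\frac1j=\sum_{j\ge1}\frac{(1-p)^j}j=-\log p.$$

Exchanging wins and losses estimates $-\log(1-p)$. The difference of the two estimates is unbiased for $f(x)-f(x_0)$. It has bounded variance and bounded expected cost, because $|f(x)-f(x_0)|\le1$.

Since $f-f(x_0)\in\mathcal F$, these observations can replace the scalar evaluations in (6). Taking medians over $O(\log K)$ repetitions gives simultaneous accuracy with $\tilde O(k^2/\epsilon^2)$ expected comparisons. Markov's inequality converts this into a fixed budget of the same order. ∎
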